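\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\Pr\{#1\}}
\newcommand{\REM}{\texttt{REM}}
\newcommand{\LEM}{\texttt{LEM}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\allowdisplaybreaks

\begin{document}

\title{Logarithmic Convergence Time for Learning-aided Control in Polyhedral and Analytic Energy Harvesting Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a multihop energy harvesting network with unknown i.i.d.\ finite-state dynamics can reach, in total variation, a steady state whose utility is within $\epsilon$ of optimal. We propose a replay-based energy management scheme (\REM), which learns from a sliding window of $C\log(1/\epsilon)$ slots, where $C$ is a large enough instance-dependent constant. \REM{} converges in $O(\log(1/\epsilon))$ slots, uses $O(\log(1/\epsilon))$ batteries and data buffers, and drops no packets, in two settings. The first is that of a polyhedral dual function, where Huang's \LEM{} algorithm uses $O(\epsilon^{-2/3}\log(1/\epsilon)^2)$ time and storage. The second is that of finite power sets and piecewise analytic utilities, such as $\log(1+r)$, for all state distributions outside a closed null set. Each setting contains a network on which no policy converges at a faster order. For finite power sets and strongly concave utilities with Lipschitz derivatives, we also characterize the best convergence time near every distribution in an open dense set. It is $O(\log(1/\epsilon))$ if and only if the optimal rates depend analytically on the distribution, and its exponent in $1/\epsilon$ is the reciprocal of their H\"older smoothness.
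\end{abstract}

\section{Introduction}
A network that runs on harvested energy has to admit, route and transmit data without spending energy that it has not yet stored. The statistics of its channels and energy sources are rarely known in advance, and they change with the environment. A controller should therefore attain a high utility with small buffers, and it should get to this operating regime quickly. This paper is about the time that this takes.

The long-run tradeoffs have been studied extensively. Work \cite{esa} attains an $O(\epsilon)$ utility gap in multihop energy harvesting networks with $O(1/\epsilon)$ storage, and with $O(\log(1/\epsilon)^2)$ storage under a modified scheme. \cite{sk} studies the limits of a single node with a finite battery. Without energy storage, \cite{superfast} and \cite{floating} obtain logarithmic delay and logarithmic buffers. Dual learning was introduced in \cite{olac} to speed up convergence, and \cite{lasdg} learns the multiplier by stochastic gradient steps. Huang \cite{lem} brings dual learning to energy harvesting networks. When the dual function is polyhedral, his \LEM{} algorithm has an $O(\epsilon)$ utility gap, with storage and convergence time $O(\epsilon^{-2/3}\log(1/\epsilon)^2)$. The later work \cite{plc} obtains a polylogarithmic convergence time if the controller is given very accurate predictions of the state distribution.

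Two questions remain. First, the learning-aided schemes above that use no prediction have convergence time bounds that are powers of $1/\epsilon$, and it is not clear that this is necessary. Second, in the model of \cite{lem}, the hypothesis of its main theorems fails whenever all utilities are strictly concave (Section \ref{sec:assume}). Such utilities are the usual way to express fairness. They also appear harder, since $w$ samples locate the optimal rates only up to an error of order $w^{-1/2}$, which suggests a utility gap of order $1/w$.

We address both questions with \emph{replay-based energy management} (\REM). In each slot, \REM{} computes a mixture of actions that would have balanced every queue exactly over the last $w$ slots. It carries out these actions later, when the corresponding states recur. The queues then stay within $O(w)$ on every sample path, and the system settles in $O(w)$ slots. Moreover, the long-run rates depend only on the \emph{mean} of the computed mixture. The variance of learning thus costs no utility. Only the bias does, and in our two settings the bias can be made exponentially small in $w$.

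Our work is closest to \cite{lem}, whose model we use. That paper measures convergence by the distance between an internal vector of the algorithm and the optimal multiplier. We measure it by the total variation distance to a near-optimal steady state, which makes sense for every policy, and we relate the two notions after Theorem \ref{thm:conv}. A different line of work studies averages taken from time zero \cite{neely-energy,neely-fw,neely-converse,olp}. Such averages include the start-up period, so their lower bounds of order $1/\epsilon$ or more do not conflict with our results.

Several of our tools come from elsewhere. Serving a past frame with a schedule computed in hindsight is familiar from switches \cite{frame}, and \cite{valls} tracks fractional decisions by discrete actions. Our rounding is systematic sampling \cite{madow}. The stability of a sharp optimum under sampling is from \cite{shapiro}. We remove bias with the generalized jackknife \cite{sgo}, which \cite{jiao} analyzes for a fixed order in the binomial model. The link between speed and smoothness is modeled on results for Bernoulli factories \cite{np,hnp}. What we add is a controller that turns an estimator into a policy with bounded queues that settles quickly, and an analysis of the jackknife of growing order under the network constraints.

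Our contributions are the following.
\begin{itemize}
\item For polyhedral systems, \REM{} has utility gap $\epsilon$ with $O(\log(1/\epsilon))$ convergence time, storage and average delay. The storage bound is deterministic and no packet is dropped (Theorems \ref{thm:perf} and \ref{thm:conv}).
\item The same holds for finite power sets and piecewise analytic utilities, outside a closed null set of distributions. In both settings, the order of the convergence time is optimal in the worst case (Theorem \ref{thm:lower}).
\item For finite power sets and strongly concave utilities with Lipschitz derivatives, we show on an open dense set of distributions that the smoothness of the optimal rates determines the best convergence exponent, and whether logarithmic time is possible (Theorem \ref{thm:char}).
\end{itemize}

Section \ref{sec:model} gives the model and Section \ref{sec:alg} the algorithm. Section \ref{sec:analysis} states the results, Section \ref{sec:examples} works out examples, and Section \ref{sec:con} concludes. The proofs are in the appendices.

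\section{The System Model}\label{sec:model}
Time is slotted, and the network is a finite directed graph with node set $\mathcal{N}$ and links $[n,b]$.

\subsection{The Traffic and Utility Model}
Data addressed to a destination $c\in\mathcal{C}\subseteq\mathcal{N}$ is called commodity $c$. Data is divisible. In slot $t$, each node $n\ne c$ admits an amount $R_n^{(c)}(t)\in[0,R_{\max}]$ of it. A vector $r=(r^{nc})$ of time average admitted rates has utility $U(r)=\sum_{n,c}U_n^{(c)}(r^{nc})$. Each $U_n^{(c)}$ is increasing, concave and continuously differentiable on $[0,R_{\max}]$, and vanishes at $0$.

\subsection{The Transmission Model}
The channel and energy conditions in slot $t$ are described by a state $z(t)\in\{1,\dots,M\}$, which the controller sees before acting. The states are i.i.d.\ with an unknown distribution $\pi$, and $\pi_m>0$ for all $m$. We write $\Delta$ for the probability simplex. Open sets, closed sets and null sets are taken relative to its interior.

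In state $m$, the power vector $P=(P_{[n,b]})$ is chosen from a compact set $\mathcal{P}^m$ of nonnegative vectors that contains $0$. Link $[n,b]$ then has a bounded rate $\mu_{[n,b]}(m,P)\ge0$, which is upper semicontinuous in $P$. The amounts $\mu^{(c)}_{[n,b]}\ge0$, $c\neq n$, actually sent over the link satisfy $\sum_c\mu^{(c)}_{[n,b]}\le\mu_{[n,b]}(m,P)$.

\subsection{The Energy Harvesting Model}
Every node with an outgoing link has a battery. In state $m$, such a node $n$ harvests an amount $e_n\in[0,h_n^m]$ of its choice. We assume that $h_n^m>0$ for at least one $m$.

\subsection{Queueing Dynamics}
The backlogs $Q_n^{(c)}$, $n\ne c$, and the battery levels $E_n$ start at zero and evolve as
\begin{align*}
Q_n^{(c)}(t+1)&=Q_n^{(c)}(t)+R_n^{(c)}(t)\\
&\quad+\textstyle\sum_b\mu^{(c)}_{[b,n]}(t)-\sum_b\mu^{(c)}_{[n,b]}(t),\\
E_n(t+1)&=E_n(t)+e_n(t)-\textstyle\sum_bP_{[n,b]}(t).
\end{align*}
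The \emph{availability constraint} requires that no data queue or battery gives up more than it holds at the start of the slot.

An \emph{action} is a tuple $a=(m,R,P,\mu,e)$ obeying the restrictions of the three previous subsections. The actions for state $m$ form a compact set $\cA_m$. It contains the \emph{idle} action, in which $R$, $P$, $\mu$ and $e$ are zero. Let $q(t)\in\mathbb{R}^{N_q}$ collect all backlogs and battery levels. We write $r_a$ for the admission vector of $a$ and $d_a$ for the change that it makes to $q$, so that $q(t+1)=q(t)+d_{a(t)}$. Let $\delta$ bound the amount that one action puts into, or takes from, one queue.

\subsection{Utility Maximization}
A policy chooses actions causally and may randomize. For $p\in\Delta$, consider finitely supported weights $x=(x_a)\ge0$ on actions such that
\begin{equation}\label{eq:feas}
\sum_{a\in\cA_m}x_a=p_m\ \ \forall m,\qquad \sum_ax_ad_a=0.
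\end{equation}
Put $r(x)=\sum_ax_ar_a$. The \emph{static problem} is
\begin{equation}\label{eq:static}
\phi(p)\triangleq\max\{U(r(x)):\ x\ge0\text{ satisfies (\ref{eq:feas})}\}.
\end{equation}
Equivalently, it maximizes $U(r)$ over the points $(r,0)$ of the compact convex set $\Gamma(p)=\sum_mp_m\,\mathrm{conv}\{(r_a,d_a):a\in\cA_m\}$.

As in \cite{esa}, no policy with stable data queues has utility above $\phi(\pi)$. Indeed, its time averages of $\E(r_{a(t)},d_{a(t)})$ lie in $\Gamma(\pi)$, the drift of the data queues tends to zero, and any surplus of energy can be removed by harvesting less.

A \emph{steady state} is a stationary process $(z^\circ(t),a^\circ(t),q^\circ(t))$, $t\in\mathbb{Z}$, with finite mean queues, which obeys the dynamics and constraints above, and in which $z^\circ(t)\sim\pi$ is independent of $q^\circ(t)$ and of all earlier slots. Its rate vector $r^\circ=\E r_{a^\circ(0)}$ satisfies $(r^\circ,0)\in\Gamma(\pi)$. It is \emph{$\epsilon$-optimal} if $U(r^\circ)\ge\phi(\pi)-\epsilon$. Our goal is to reach such a steady state quickly.

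\subsection{Discussion of the Model}
This is the model of \cite{esa,lem}. We list only states of positive probability, and we ask for upper semicontinuity so that maxima over powers are attained. We do not need the structural conditions that \cite{lem} places on the rate functions. From its slackness assumption we keep only that every battery can be charged. Constants in $O(\cdot)$ may depend on the network and on $\pi$, and $C$ denotes a constant that may change between occurrences.

\section{Algorithm Design via Learning}\label{sec:alg}
We first describe what is learned, and then the controller that carries it out.

\subsection{Design Approach}
Fix a window length $w$, and let $\hat\pi(t)$ be the empirical distribution of $z(t-w+1),\dots,z(t)$. A \emph{dictionary} is a finite set $\cD$ of actions that contains the idle action of every state. Put $\cD_m=\cD\cap\cA_m$, $K_m=|\cD_m|$ and $K=|\cD|$. Let $\cF(p)$ be the nonempty polytope of all $x\in\mathbb{R}_+^{\cD}$ that satisfy (\ref{eq:feas}).

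A \emph{plan} is a map $X$ that assigns a point $X(\hat\pi)\in\cF(\hat\pi)$ to each empirical distribution $\hat\pi$ of $w$ states. We measure its quality by
\begin{equation}\label{eq:gap}
\gap_X(\pi)\triangleq\phi(\pi)-U\big(r(\E_\pi X(\hat\pi))\big).
\end{equation}
Note that the expectation is inside the utility. We use two plans, neither of which depends on $\pi$.

\textbf{The grid plan.} Let $G=\lceil w^{1/M}\rceil$. For each $y\in\Delta$ such that $Gy$ is integral, fix an optimal solution $x^y$ of (\ref{eq:static}) for $p=y$. We may give all its actions the same admission vector, by replacing their admission vectors with the mean. By Carath\'eodory's theorem, we may then assume that it uses at most $M+N_q$ actions. These actions and the idle ones form a dictionary with $K=O(w)$.

The vector $G\hat\pi$ lies in the polytope of vectors with sum $G$ whose $m$th entry is between $\lfloor G\hat\pi_m\rfloor$ and $\lceil G\hat\pi_m\rceil$. This polytope has integral vertices. Hence $\hat\pi$ is a convex combination $\sum_y\lambda_yy$ of grid points with $\|y-\hat\pi\|_1\le M/G$. We set $X(\hat\pi)=\sum_y\lambda_yx^y$.

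\textbf{The jackknife plan.} Suppose that the power sets are finite. For fixed $m$ and $P$, the allowed $(R,\mu,e)$ form a polytope. Let $\cD$ consist of the vertices of all these polytopes, which we call \emph{basic actions}. Then $K=O(1)$, and restricting (\ref{eq:static}) to $\cD$ does not change its value.

Let $S(p)$ be the set of basic actions that have positive weight in some optimal solution in $\cF(p)$. Let $x^*(p)$ be the unique optimal solution in $\cF(p)$ that maximizes $\prod_{a\in S(p)}x_a$. Its support is $S(p)$.

For an order $k$ with $1\le k\le w/2$ and for $j=1,\dots,k$, put
\[
w_j=(k+j)\Big\lfloor\frac{w}{2k}\Big\rfloor,\qquad
\kappa_j=\prod_{i\in\{1,\dots,k\}\setminus\{j\}}\frac{k+j}{j-i}.
\]
Given a function $f$ on $\Delta$, evaluate it at the empirical distribution of each subset of $w_j$ slots of the window, and let $A_jf$ be the average of these values. It depends on the window only through $\hat\pi$. Define
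\begin{equation}\label{eq:jack}
\J_kf\triangleq\sum_{j=1}^k\kappa_jA_jf.
\end{equation}
We let $X(\hat\pi)$ be the Euclidean projection of $\J_kx^*$ onto $\cF(\hat\pi)$.

\subsection{Replay-based Energy Management}
The controller keeps a \emph{phase} $\psi_a\in[0,1)$ for each $a\in\cD$, and a first-in-first-out list of \emph{tokens} for each state $m$. A token in list $m$ names an action of $\cD_m$. Writing $\psi(t)$ for the phases at the end of slot $t$, we define
\begin{align}
\omega_m(t)&=\sum_{i=0}^{w-1}\frac{w-1-i}{w}\,1\{z(t-i)=m\},\nonumber\\
\ell_m(t)&=\Big\lceil w+K_m-\omega_m(t)-\sum_{a\in\cD_m}\psi_a(t)\Big\rceil.\label{eq:ell}
\end{align}

\underline{\textsf{Replay-based Energy Management (\REM):}} Take a plan $X$ and set $\theta=\delta(Mw+2K+1)$. Draw $\psi$ uniformly from $[0,1)^{\cD}$.
\begin{itemize}
\item \textbf{Warm-up:} Let $\sigma$ be the first slot $t\ge w-1$ such that $(t+1)R_{\max}\ge2\theta$ and $\sum_{u\le t}h_n^{z(u)}\ge2\theta$ for every battery. In slots $0,\dots,\sigma$, transmit nothing and keep $\psi$ fixed. Admit and harvest as fast as possible until each queue reaches its entry of $\theta\mathbf{1}-\sum_a\psi_ad_a$. At the end of slot $\sigma$, put $\ell_m(\sigma)$ idle tokens in list $m$.
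\end{itemize}
In every slot $t>\sigma$, do the following.
\begin{itemize}
\item \textbf{Replay:} Remove the first token of list $z(t)$ and carry out its action.
\item \textbf{Learning:} Compute $x(t)=X(\hat\pi(t))$.
\item \textbf{Rounding:} Go through $\cD$ in a fixed order and add $x_a(t)$ to $\psi_a$. If now $\psi_a\ge1$, subtract $1$ from it and append a token $a$ to the list of its state. $\Diamond$
\end{itemize}

\subsection{Remarks on REM}
Like \LEM, the algorithm is centralized, and it uses the model but not $\pi$. Unlike \LEM, it keeps learning, so it adapts to a new distribution without a restart. A plan is a table with at most $(w+1)^{M-1}$ entries and can be prepared offline. We treat the network as fixed. The numbers $M$ and $K$, and hence our constants, can be exponential in the number of nodes.

\subsection{The Replay Controller}
The following lemma reduces network control to the design of a plan with a small gap.

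\begin{lemma}\label{lem:replay}
For every plan $X$, \REM{} has these properties.
\begin{enumerate}
\item[(a)] On every state sequence, no list runs empty after the warm-up, the availability constraint holds, and every queue is at most $2\theta$.
\item[(b)] The time average admitted rate vector equals $r(\E_\pi X(\hat\pi))$ with probability $1$.
\item[(c)] There is a steady state with $\prob{a^\circ(t)=a}=\E_\pi X_a(\hat\pi)$ for which the following holds. Let the states be an arbitrary fixed sequence before slot $t_0\ge0$, and i.i.d.\ with law $\pi$ from then on. For $\epsilon\in(0,1)$, the trajectory of actions and queues from slot $t_0+C(w+K+\log(1/\epsilon))$ on is within total variation distance $\epsilon$ of this steady state. Here $C$ depends only on the network and on a lower bound for $\min_m\pi_m$. $\Diamond$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

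\section{Performance Analysis}\label{sec:analysis}
We first describe the two classes of systems that we treat, and then state the results.

\subsection{Assumptions}\label{sec:assume}
For $\gamma\in\mathbb{R}^{N_q}$, the dual function is $g(\gamma,p)=\sum_mp_mg_m(\gamma)$, where
\begin{equation}\label{eq:dual}
g_m(\gamma)=\max_{a\in\cA_m}\{U(r_a)-\gamma\cdot d_a\}.
\end{equation}
Every point of $\Gamma(p)$ can be realized by actions with a common admission vector. Together with concavity, this shows that $g(\gamma,p)$ is the maximum of $U(r)-\gamma\cdot d$ over $\Gamma(p)$. The minimax theorem then gives $\phi(p)=\inf_\gamma g(\gamma,p)$.

\begin{definition}
The system is \emph{polyhedral} at $\pi$ if there are $\gamma^*$ and $\rho>0$ such that, for all $\gamma$,
\begin{equation}\label{eq:poly}
g(\gamma,\pi)\ge g(\gamma^*,\pi)+\rho\|\gamma-\gamma^*\|.\quad\Diamond
\end{equation}
\end{definition}

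The main theorems of \cite{lem} assume (\ref{eq:poly}) for multipliers with nonnegative data components, and assume that the data components of $\gamma^*$ are positive. Then (\ref{eq:poly}) holds near $\gamma^*$, and hence everywhere by convexity. So their hypothesis implies ours.

That hypothesis cannot hold if all utilities are strictly concave. The function $g(\cdot,\pi)$ is the sum of a positively homogeneous function and of terms $\max_{0\le r\le R_{\max}}\{U_n^{(c)}(r)-\gamma_n^{(c)}r\}$, which are then differentiable. Thus $t\mapsto g(t\gamma^*,\pi)$ is differentiable at $t=1$, which contradicts (\ref{eq:poly}) when $\gamma^*\ne0$. Our second class includes such utilities.

\begin{definition}
Let the power sets be finite. A distribution $\pi$ is \emph{regular} if $S(\cdot)$ is constant near $\pi$. The system is \emph{analytic} at $\pi$ if $\pi$ is regular and $x^*(\cdot)$ is real analytic near $\pi$. $\Diamond$
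\end{definition}

We call a utility \emph{piecewise analytic} if $[0,R_{\max}]$ is a finite union of closed intervals, on each of which it agrees with a function analytic in a neighborhood of that interval. For $s>0$, a function is $C^s$ if its derivatives of order $\lceil s\rceil-1$ exist and are H\"older continuous with exponent $s-\lceil s\rceil+1$. When the utilities are strictly concave, (\ref{eq:static}) has a unique optimal rate vector, denoted $r^*(p)$.

\begin{lemma}\label{lem:generic}
Let the power sets be finite.
\begin{enumerate}
\item[(a)] If the utilities are piecewise analytic, the system is analytic at every $\pi$ outside a closed null set.
\item[(b)] If the utilities are strictly concave, the regular distributions form an open dense set. If $r^*$ is analytic or $C^s$ near a regular $\pi$, then so is $x^*$.
\item[(c)] If the utilities are analytic in a neighborhood of $[0,R_{\max}]$ and have negative second derivatives there, the system is analytic at every regular $\pi$. $\Diamond$
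\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Performance Results}
We begin with the accuracy of the two plans.

\begin{lemma}\label{lem:learn}
In each case below, one constant $C$ serves all distributions in some neighborhood of $\pi$.
\begin{enumerate}
\item[(a)] If the system is polyhedral at $\pi$, the grid plan has gap at most $Ce^{-w/C}$. The same bound holds for its expected total weight on actions that do not attain the maximum in (\ref{eq:dual}) for $\gamma=\gamma^*$.
\item[(b)] If the system is analytic at $\pi$, the jackknife plan has gap at most $(Ck/w)^{k/2}$ for all $k\ge1$ and $w\ge Ck$.
\item[(c)] Let the power sets be finite and the utilities have Lipschitz derivatives. If $\pi$ is regular and $x^*$ is $C^s$ near $\pi$, the jackknife plan of order $k=\lceil s\rceil$ has gap at most $Cw^{-s}$ for all $w\ge2k$. $\Diamond$
\end{enumerate}
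\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Our first theorem gives the long-run performance of \REM.

\begin{theorem}\label{thm:perf}
Let $\epsilon\in(0,1)$ and $k=\lceil\log(1/\epsilon)\rceil$. Suppose that either the system is polyhedral at $\pi$ and \REM{} uses the grid plan, or it is analytic at $\pi$ and \REM{} uses the jackknife plan of order $k$. There is a constant $C_0$, independent of $\epsilon$, such that the following hold for every $w\ge C_0k$.
\begin{enumerate}
\item[(a)] Every backlog and battery level is $O(w)$, at all times and on every sample path. There is no energy outage and no packet is dropped.
\item[(b)] If $\phi(\pi)\ge2\epsilon$, the average delay of all admitted data is $O(w)$.
\item[(c)] With probability $1$, the time average admitted rates $\overline r$ satisfy $U(\overline r)\ge\phi(\pi)-\epsilon$. $\Diamond$
\end{enumerate}
\end{theorem}
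\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

We now turn to our main subject, the convergence time.

\begin{definition}\label{def:conv}
The \emph{convergence time} $T_\epsilon$ of a policy under $\pi$ is the least $\tau$ for which the law of $(a(t),q(t))_{t\ge\tau}$ is within total variation distance $\epsilon$ of that of an $\epsilon$-optimal steady state. For a set $\Pi$ of distributions, $T^*_\epsilon(\Pi)$ is the least $\tau$ for which a single policy has $T_\epsilon\le\tau$ under every distribution in $\Pi$. $\Diamond$
\end{definition}

\begin{theorem}\label{thm:conv}
Under the conditions of Theorem \ref{thm:perf}, \REM{} has $T_\epsilon\le C_1w$ for a constant $C_1$. In particular, $w=\lceil C_0k\rceil$ gives
\[
T_\epsilon=O(\log(1/\epsilon)).
\]
The same $C_0$ and $C_1$ serve all distributions in a neighborhood of $\pi$. If the states are an arbitrary fixed sequence before a slot $t_0$, the bound holds with time counted from $t_0$. In the polyhedral case, the action in each slot $t\ge C_1w$ attains the maximum in (\ref{eq:dual}) for $\gamma=\gamma^*$ with probability at least $1-2\epsilon$. $\Diamond$
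\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

In \cite{lem}, the convergence time is the first slot in which the augmented queue vector comes within a constant distance of the scaled optimal multiplier. The last statement of Theorem \ref{thm:conv} is the counterpart for \REM: after $O(\log(1/\epsilon))$ slots, its actions solve, with high probability, the maximization that \LEM{} would solve at distance zero. Definition \ref{def:conv} also requires the physical queues to have settled. Compared with \cite{lem}, time and storage fall from $O(\epsilon^{-2/3}\log(1/\epsilon)^2)$ to $O(\log(1/\epsilon))$, and delay falls from $O(\log(1/\epsilon)^2)$ for most packets to $O(\log(1/\epsilon))$ averaged over all of them.

A designer with no bound on $C_0$ can let $w/k$ tend to infinity arbitrarily slowly as $\epsilon\to0$. Both theorems then apply for all small $\epsilon$, at the cost of that factor.

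The logarithmic order cannot be improved in either class.

\begin{theorem}\label{thm:lower}
There are a two-node network and a distribution $\pi$ at which the system is polyhedral for $U(r)=r$ and analytic for $U(r)=\log(1+r)$, with the following property. For both utilities and all $\epsilon\le2^{-10}$, every policy, even one that knows $\pi$, has
\[
T_\epsilon\ge\big\lfloor\tfrac1{10}\log_2(1/\epsilon)\big\rfloor.
\]
In every slot before this bound, its battery level is at total variation distance at least $1-\sqrt\epsilon$ from that of every $\epsilon$-optimal steady state. $\Diamond$
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Our last theorem shows that analyticity is also necessary, and describes what happens without it.

\begin{theorem}\label{thm:char}
Let the utilities be strongly concave.
\begin{enumerate}
\item[(a)] Let $\Pi$ be open. If $T^*_\epsilon(\Pi)=O(\log(1/\epsilon))$, then $r^*$ is analytic on $\Pi$. If $T^*_\epsilon(\Pi)=O(\epsilon^{-\alpha})$ with $\alpha>0$, then $r^*$ is locally $C^s$ on $\Pi$ for every $s<1/\alpha$.
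\item[(b)] Suppose also that the power sets are finite, the utilities have Lipschitz derivatives, and $\pi$ is regular. If $r^*$ is analytic near $\pi$, then $T^*_\epsilon(\Pi)=O(\log(1/\epsilon))$ for some neighborhood $\Pi$ of $\pi$. If $r^*$ is $C^s$ near $\pi$, then $T^*_\epsilon(\Pi)=O(\epsilon^{-1/s})$ for some neighborhood $\Pi$. \REM{} attains both bounds. $\Diamond$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Let $s(\pi)$ be the supremum of those $s$ for which $r^*$ is $C^s$ near $\pi$. Under the conditions of Part (b), the infimum of the exponents $\alpha>0$ that are achievable on some neighborhood of $\pi$ is thus exactly $1/s(\pi)$. Part (a) places no limit on the storage of the policies.

\section{Examples}\label{sec:examples}
Three examples illustrate Theorem \ref{thm:char} and the role of the assumptions.

\emph{1) Every exponent in $[0,1]$ occurs.} Nodes $1$ and $2$ send to node $3$, and $R_{\max}=1$. Each can harvest one unit in every slot. At most one of them transmits, at unit power. The rate is $1$ if a common channel is on, which has probability $p$, and $0$ otherwise. Let $U_1'(r)=2-\chi(r)$ and $U_2'(r)=2-r$, where $\chi$ is an increasing bi-Lipschitz bijection of $[0,1]$. The optimal rates satisfy
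\[
r_1^*+\chi(r_1^*)=p,\qquad r_2^*=p-r_1^*.
\]
For $0<p<1$, the set $S$ consists of all basic actions except those that send nothing while the channel is on, so $p$ is regular. For $s\ge1$, $r^*$ is $C^s$ or analytic near $p$ exactly when $\chi$ is so near $r_1^*$. A suitable $\chi$ therefore gives any exponent in $[0,1]$. If $\chi$ is infinitely differentiable but nowhere analytic, the exponent is $0$, yet logarithmic time is impossible on every interval.

\emph{2) The exceptional set is needed.} Take the network of Appendix E with $U(r)=\log(1+r)$. If the channel is good with probability $p_G$ and energy arrives with probability $p_h$, then $r^*=p_h+\min(p_G,p_h)$. This is not differentiable where $p_G=p_h$. On an open set containing such a point, Theorem \ref{thm:char}(a) rules out $T^*_\epsilon=O(\epsilon^{-\alpha})$ for every $\alpha<1$.

\emph{3) Finite power sets are needed in the analytic case.} Take one link with $P\in[0,1]$ and rate $\log(1+P)$. Let $R_{\max}=1$ and $U(r)=\log(1+r)$, and let one unit of energy arrive with probability $p$. Then $r^*=\log(1+p)$ is analytic, but $T^*_\epsilon(\Pi)=\Theta(1/\epsilon)$ on every open interval $\Pi$.

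For the lower bound we reduce to estimating $p$, an idea taken from \cite{neely-converse}. An $\epsilon$-optimal steady state has $\E P\le p$ and $\E\log(1+P)\ge\log(1+p)-2\epsilon$. Since
\[
\log(1+P)\le\log(1+p)+\frac{P-p}{1+p}-\frac{(P-p)^2}{8},
\]
it has $\E(P-p)^2\le16\epsilon$. So in slot $\tau=T^*_\epsilon(\Pi)$, some policy has $\E_p(P(\tau)-p)^2\le17\epsilon$ for all $p\in\Pi$. Fix $p\in\Pi$ and let $\epsilon$ be small. By Chebyshev's inequality, the event $P(\tau)\ge p+9\sqrt\epsilon$ has probability at most $1/4$ under $p$, and at least $3/4$ under $p+18\sqrt\epsilon$. The relative entropy between the two laws of the first $\tau+1$ states is $O((\tau+1)\epsilon)$, so Pinsker's inequality gives $\tau=\Omega(1/\epsilon)$.

For the upper bound, use the grid plan with $M=2$. A grid point drawn with the weights $\lambda_y$ has mean $p$ and variance $O(1/w)$. As $\phi''$ is bounded, the gap is $O(1/w)$, and Lemma \ref{lem:replay} applies with $w=O(1/\epsilon)$.

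\section{Conclusion}\label{sec:con}
We have shown that replaying exactly balanced plans turns the control of an energy harvesting network into a problem of low-bias estimation. For polyhedral and analytic systems, this gives $O(\log(1/\epsilon))$ convergence time and storage without packet loss, and this order of the convergence time is optimal in the worst case. Under the conditions of Theorem \ref{thm:char}(b), the smoothness of the optimal rates determines the best convergence exponent. Our analysis does not cover Markovian states, distributed implementation, or the growth of the constants with the network.

\section*{Appendix A -- Proof of Lemma \ref{lem:replay}}
We show that the list lengths and the queues are given by explicit formulas, and then use these formulas in a coupling.

\begin{IEEEproof}
(Part (a) - \textbf{Queues}) The warm-up targets lie in $[\delta,2\theta]$, so they are all reached by the end of slot $\sigma$.

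For $t>\sigma$, let $I_m(t)$ be the number of tokens appended to list $m$ in slot $t$. From its definition,
\[
\omega_m(t)-\omega_m(t-1)=1\{z(t)=m\}-\hat\pi_m(t).
\]
By (\ref{eq:feas}), $\sum_{a\in\cD_m}\psi_a$ increases in slot $t$ by $\hat\pi_m(t)-I_m(t)$. So the argument of the ceiling in (\ref{eq:ell}) changes by an integer, and
\begin{equation}\label{eq:len}
\ell_m(t)-\ell_m(t-1)=I_m(t)-1\{z(t)=m\}.
\end{equation}
Since $0\le\omega_m(t)<w$, we have $1\le\ell_m(t)\le w+K_m$. By induction, list $m$ holds exactly $\ell_m(t)$ tokens at the end of each slot $t\ge\sigma$, so a token is always there to be replayed.

Let $N_a(t)$ be the number of tokens $a$ in the lists at the end of slot $t$, and put $Y_a(t)=\psi_a(t)+N_a(t)$. Then
\begin{equation}\label{eq:credit}
Y_a(t)-Y_a(t-1)=x_a(t)-1\{a(t)=a\}.
\end{equation}
We claim that, for $t\ge\sigma$,
\begin{equation}\label{eq:inv}
q(t+1)=\theta\mathbf{1}-\sum_aY_a(t)d_a.
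\end{equation}
This holds at $t=\sigma$ because idle actions have $d_a=0$. In each later slot both sides change by $d_{a(t)}$, by (\ref{eq:credit}) and $\sum_ax_a(t)d_a=0$. As $\sum_aY_a(t)\le Mw+2K$, every queue stays in $[\delta,2\theta]$. Hence every action meets the availability constraint.

(Part (b) - \textbf{Rates}) We have $\sigma<\infty$ with probability $1$. Sum (\ref{eq:credit}) over time and use that $Y_a$ is bounded. The frequency of action $a$ then equals the time average of $X_a(\hat\pi(t))$, which is $\E_\pi X_a(\hat\pi)$ by the ergodic theorem.

(Part (c) - \textbf{Steady state}) Let $z^\circ$ be a two-sided i.i.d.\ sequence with law $\pi$, and let $x^\circ(t)$ be the plan evaluated on its window ending at $t$. Fix a slot $t_1$, and take $\psi^\circ(t_1)$ uniform and independent of $z^\circ$. Extend it in both directions by $\psi^\circ(t)=\psi^\circ(t-1)+x^\circ(t)$ modulo $1$. The uniform law is invariant under translation. So every $\psi^\circ(t)$ is uniform and independent of $z^\circ$, and $(z^\circ,\psi^\circ)$ is a stationary process whose law does not depend on $t_1$.

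Issue tokens by the rounding rule. With probability $1$, infinitely many tokens of each state are issued before any given slot. Define list $m$ at the end of slot $t$ to consist of the last $\ell_m(t)$ tokens of state $m$ issued so far, with (\ref{eq:ell}) computed from $(z^\circ,\psi^\circ)$. By (\ref{eq:len}), these lists evolve by the rules of \REM. Let $a^\circ(t)$ be the token removed in slot $t$, and define $q^\circ$ by (\ref{eq:inv}).

The resulting process is stationary, and it obeys the dynamics and constraints as in Part (a). Its history before slot $t$, and $q^\circ(t)$, are functions of $\psi^\circ(t-1)$ and $(z^\circ(u))_{u<t}$, so they are independent of $z^\circ(t)$. It is therefore a steady state. Taking expectations in (\ref{eq:credit}) gives $\prob{a^\circ(t)=a}=\E_\pi X_a(\hat\pi)$.

(Part (c) - \textbf{Coupling}) Let $\pi_{\min}=\min_m\pi_m$, and let $h_{\min}$ be the smallest positive $h_n^m$. Let $L$ be the least integer with
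\[
\frac{L\pi_{\min}}2\ge\max\Big\{w+K,\ \frac{2\theta}{h_{\min}},\ \frac{2\theta}{R_{\max}},\ 4\log\frac{2M}{\epsilon}\Big\}.
\]
Then $L=O(w+K+\log(1/\epsilon))$. Put $t_1=t_0+L-1$. Let $z^\circ(t)=z(t)$ for $t\ge t_0$, and draw the earlier $z^\circ(t)$ independently.

The time $\sigma$ depends on the states alone. So $\psi(t_1)$ is the initial draw translated modulo $1$ by a function of the states. It is thus uniform and independent of $z^\circ$, and we may take $\psi^\circ(t_1)=\psi(t_1)$.

Consider the event that every state occurs at least $L\pi_{\min}/2$ times in each of the intervals $[t_0,t_1]$ and $[t_1+1,t_1+L]$. By the Chernoff bound, it fails with probability at most $2Me^{-L\pi_{\min}/8}\le\epsilon$. On this event $\sigma\le t_1$. Since $L\ge w$, the two systems have the same windows, phases and list lengths from slot $t_1$ on, and they append the same tokens after $t_1$.

Each list holds at most $w+K$ tokens at the end of slot $t_1$, and all of these are removed by slot $t_1+L$. From then on the lists agree, and by (\ref{eq:inv}) so do the queues. The two trajectories therefore coincide in all slots $t\ge t_0+2L$.
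\end{IEEEproof}

\section*{Appendix B -- Proof of Lemma \ref{lem:generic}}
We use two known results. Here $x^-=\max(-x,0)$.

\begin{theorem}\label{thm:hoffman}
\cite{hoffman} For every matrix $A$ there is a constant $H$ with the following property. Whenever $\{x\ge0:Ax=b\}$ is nonempty, its distance from any point $y$ is at most $H(\|Ay-b\|+\|y^-\|_1)$. $\Diamond$
\end{theorem}

\begin{theorem}\label{thm:cell}
\cite{vdd} Let a map on a subset of $\mathbb{R}^d$, and finitely many subsets of its domain, be first-order definable in the ordered real field with restricted analytic functions and the exponential. Then the domain can be partitioned into finitely many connected analytic submanifolds such that the map is analytic on each part and each given subset is a union of parts. $\Diamond$
\end{theorem}

\begin{IEEEproof}
(Lemma \ref{lem:generic}, Part (a)) Use the first $M-1$ entries of $p$ as coordinates. Piecewise analytic utilities are definable in the sense of Theorem \ref{thm:cell}. So are $x^*$ and the finitely many level sets of $S$, since they are given by first-order formulas in $U$ and polynomials. Apply that theorem. The system is analytic at every point of a full-dimensional part, and the other parts are null. Finally, the set of points at which the system is analytic is open by definition.

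(Part (b)) By Theorem \ref{thm:hoffman}, the compact set $\cF(p)$ depends continuously on $p$. As the optimal rate vector is unique, $r^*$ is continuous. The optimal solutions form the set $\{x\ge0:Ax=b(p)\}$, where $A$ is a fixed matrix and $b(p)=(p,0,r^*(p))$.

By Theorem \ref{thm:hoffman} again, for $p$ near any $\pi$ there is an optimal solution near $x^*(\pi)$. Hence $S(p)\supseteq S(\pi)$. In any open set, a point that maximizes $|S|$ is therefore regular. So the regular points are dense, and they form an open set by definition.

Near a regular $\pi$, write $S=S(\pi)$, and let $A_S$ consist of the columns of $A$ in $S$. Then $x^*(p)$ maximizes $\sum_{a\in S}\log x_a$ over the positive vectors $x=A_S^+b(p)+\xi$ with $\xi\in\ker A_S$, where $A_S^+$ is the pseudoinverse. The Hessian in $\xi$ is negative definite. By the analytic implicit function theorem, the maximizer is an analytic function of $b(p)$ near $b(\pi)$. So $x^*$ is as smooth as $r^*$.

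(Part (c)) Let $W$ be the image under $r(\cdot)$ of the vectors in $\mathbb{R}^S$ that solve (\ref{eq:feas}) with $p=0$. Near $\pi$ we can write $r^*(p)=Fp+\xi$, with a fixed linear map $F$ and $\xi\in W$. Since $x^*(p)$ is positive on $S$, optimality gives $\nabla U(Fp+\xi)\perp W$. The Hessian of $U$ is negative definite and $r^*$ is continuous. The analytic implicit function theorem thus shows that $r^*$ is analytic near $\pi$, and Part (b) completes the proof.
\end{IEEEproof}

\section*{Appendix C -- Proof of Lemma \ref{lem:learn}}
We first collect the properties of the jackknife that we need. Below, $\|\cdot\|_{L^u}$ refers to a window that is i.i.d.\ with law $\pi$.

\begin{lemma}\label{lem:jack}
Let $1\le k\le w/2$.
\begin{enumerate}
\item[(a)] If $f$ is a polynomial of degree at most $i$, where $1\le i\le k$, then $\E_p\J_kf=f(p)$ for all $p\in\Delta$, and $\J_kf=\J_if$.
\item[(b)] Let $\alpha>0$ and $u\ge1$. If $|f(p)|\le B\|p-\pi\|^\alpha$ on $\Delta$, then
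\begin{equation}\label{eq:moment}
\|\J_kf\|_{L^u}\le(4e)^kB\big(C_M\lceil u\alpha\rceil/w\big)^{\alpha/2},
\end{equation}
where $C_M$ depends only on $M$. $\Diamond$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Take a monomial of degree $i\ge1$ in the empirical distribution of $n$ samples. Expand it as an average over $i$-tuples of sample indices, and group the tuples by their pattern of coincidences. A pattern with $l\ge1$ distinct indices has weight $n(n-1)\cdots(n-l+1)/n^i$. So the expectation is a polynomial in $1/n$ of degree at most $i-1$, whose constant term is the value of the monomial at $p$.

The numbers $\kappa_j=\prod_{l\ne j}w_j/(w_j-w_l)$ are the Lagrange weights for extrapolating from the nodes $1/w_j$ to $0$. Hence they sum to $1$, and $\E_p\J_kf=f(p)$. The same holds for $\J_if$. Both statistics are functions of $\hat\pi$, and the multinomial probabilities are linearly independent as functions of $p$. So the two statistics are equal.

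(b) We have $w/4\le w_j\le w$, and
\[
\sum_j|\kappa_j|\le\sum_j\frac{(2k)^{k-1}}{(j-1)!(k-j)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k.
\]
By Hoeffding's inequality, the empirical distribution $\tilde\pi$ of $w_j$ samples satisfies $\E\|\tilde\pi-\pi\|^v\le(C_M\lceil v\rceil/w)^{v/2}$ for all $v>0$. Take $v=u\alpha$, and apply the triangle inequality in $L^u$ to (\ref{eq:jack}) and to each average $A_jf$.
\end{IEEEproof}

\begin{IEEEproof}
(Lemma \ref{lem:learn}, Part (a) - \textbf{Polyhedral case}) Each $g_m$ is Lipschitz with constant $\Lambda=\max_a\|d_a\|$. So (\ref{eq:poly}) gives
\[
g(\gamma,p)-g(\gamma^*,p)\ge(\rho-\Lambda\|p-\pi\|_1)\|\gamma-\gamma^*\|.
\]
Hence $\phi(p)=g(\gamma^*,p)$ whenever $\|p-\pi\|_1\le\rho/\Lambda$. Also, every distribution within half this distance is polyhedral with the same $\gamma^*$ and parameter $\rho/2$, which makes the constants below locally uniform.

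The function $g(\gamma^*,\cdot)$ is linear, and $\E\sum_y\lambda_yy=\pi$. Together with the concavity of $U$, this gives
\[
\gap_X(\pi)\le\E\sum_y\lambda_y\big[g(\gamma^*,y)-\phi(y)\big].
\]
We may assume that $M/G\le\rho/(2\Lambda)$, since smaller $w$ are covered by enlarging $C$. The brackets are bounded, and they all vanish when $\|\hat\pi-\pi\|_1\le\rho/(2\Lambda)$. By Hoeffding's inequality, this fails with probability at most $Ce^{-w/C}$. The bound on the gap follows.

The actions of $x^y$ share one admission vector, so
\[
\phi(y)=\sum_ax^y_a\big[U(r_a)-\gamma^*\cdot d_a\big].
\]
When this equals $g(\gamma^*,y)$, every action of positive weight attains the maximum in (\ref{eq:dual}). This proves the second claim.

(Part (b) - \textbf{Analytic case}) The operator $\J_k$ is linear and maps the function $p\mapsto p_m$ to $\hat\pi_m$. So $\J_kx^*$ satisfies the equations (\ref{eq:feas}) for $p=\hat\pi$ exactly, and only nonnegativity can fail. By Theorem \ref{thm:hoffman},
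\begin{equation}\label{eq:proj}
\E\|X(\hat\pi)-\J_kx^*\|\le H\sum_a\E(\J_kx_a^*)^-.
\end{equation}
It suffices to bound the bias and the negative part of $\J_kf$ for each coordinate $f=x_a^*$.

Let $f_i$ be the homogeneous Taylor term of degree $i$ of $f$ at $\pi$, and write $f=f(\pi)+\sum_{i=1}^kf_i+\tilde f$. Put $t=\|p-\pi\|$. We claim that for some $B$, independent of $k$,
\begin{equation}\label{eq:taylor}
|f_i(p)|\le(Bt)^i,\quad|\tilde f(p)|\le(Bt)^{k+1}\quad\forall p\in\Delta.
\end{equation}
By Cauchy's estimates there is $B_0$ such that $|f_i(p)|\le(B_0t)^i$ for all $i\ge1$, and such that the series converges to $f$ when $B_0t\le1/2$. In that range $|\tilde f|\le2(B_0t)^{k+1}$. Outside it, $0\le f\le1$ gives
\[
|\tilde f|\le1+\sum_{i=1}^k(B_0t)^i\le(k+1)(2B_0t)^{k+1}.
\]
So (\ref{eq:taylor}) holds with $B=4B_0$.

Put $\lambda=4eB\sqrt{2C_Mk/w}$ and $u_i=\lceil k/i\rceil$, so that $k\le iu_i\le2k$. Apply (\ref{eq:moment}) to $\tilde f$ with order $k$. Since $\J_kf_i=\J_if_i$, we may apply it to $f_i$ with the smaller order $i$. This yields
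\begin{equation}\label{eq:terms}
\E|\J_k\tilde f|\le\lambda^{k+1},\qquad\|\J_kf_i\|_{L^{u_i}}\le\lambda^i.
\end{equation}
By Lemma \ref{lem:jack}(a), $\E\J_kf_i=f_i(\pi)=0$. Therefore
\begin{equation}\label{eq:bias}
|\E\J_kf-f(\pi)|\le\lambda^{k+1}.
\end{equation}

Let $\eta\in(0,1]$ be the smallest positive entry of $x^*(\pi)$. For $w\ge Ck$ with $C$ large, we have $2\lambda\le\eta$. If $a\notin S(\pi)$, then $f$ vanishes near $\pi$ by regularity. So $f=\tilde f$ and $\E(\J_kf)^-\le\lambda^{k+1}$. If $a\in S(\pi)$, then $f(\pi)\ge\sum_{i=1}^k\eta2^{-i}$, and so
\[
(\J_kf)^-\le|\J_k\tilde f|+\sum_{i=1}^k\big(|\J_kf_i|-\eta2^{-i}\big)^+.
\]
We use the inequality
\begin{equation}\label{eq:elem}
(y-b)^+\le b\,(y/b)^u,\qquad y\ge0,\ b>0,\ u\ge1.
\end{equation}
With $u=u_i$ and (\ref{eq:terms}), it gives
\[
\E(\J_kf)^-\le\lambda^{k+1}+\sum_{i=1}^k2^{-i}\Big(\frac{2\lambda}{\eta}\Big)^{iu_i}\le2\Big(\frac{2\lambda}\eta\Big)^k.
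\]
By (\ref{eq:proj}) and (\ref{eq:bias}), we conclude that
\[
\|\E X(\hat\pi)-x^*(\pi)\|\le K(2H+1)(2\lambda/\eta)^k.
\]
As $U(r(\cdot))$ is Lipschitz and $k\ge1$, the gap is at most $(Ck/w)^{k/2}$. Both $B$ and $1/\eta$ stay bounded as $\pi$ varies in a small neighborhood, so $C$ is locally uniform.

(Part (c) - \textbf{Finite smoothness}) Now $k=\lceil s\rceil$ is fixed. Each coordinate $f=x^*_a$ differs from its Taylor polynomial of degree $k-1$ by at most $B\|p-\pi\|^s$ on $\Delta$. By Lemma \ref{lem:jack}, $\E\J_kf-f(\pi)=O(w^{-s/2})$.

If $a\notin S(\pi)$, then $f$ is bounded and vanishes near $\pi$. So $|f|\le B\|p-\pi\|^{2s}$ for large $B$, and $\E|\J_kf|=O(w^{-s})$. If $a\in S(\pi)$, put $\alpha=\min(s,1)$ and $u=2s/\alpha$. Then $|f-f(\pi)|\le B\|p-\pi\|^\alpha$, and (\ref{eq:elem}) and (\ref{eq:moment}) give
\[
\E(\J_kf)^-\le\eta^{1-u}\,\E|\J_k(f-f(\pi))|^u=O(w^{-s}).
\]
By (\ref{eq:proj}), the point $\bar x=\E X(\hat\pi)$ of $\cF(\pi)$ is within $O(w^{-s/2})$ of $x^*=x^*(\pi)$, and its weight outside $S(\pi)$ is $O(w^{-s})$. By Theorem \ref{thm:hoffman}, some $x'\in\cF(\pi)$ supported in $S(\pi)$ satisfies $\|x'-\bar x\|=O(w^{-s})$.

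Since $x^*$ is positive on $S(\pi)$, both points $x^*\pm t(x'-x^*)$ are feasible for small $t$. So the derivative of $U(r(\cdot))$ at $x^*$ in the direction $x'-x^*$ is zero. As $\nabla U$ is Lipschitz,
\[
\gap_X(\pi)\le C\|x'-x^*\|^2+C\|x'-\bar x\|=O(w^{-s}).
\]
The constants are locally uniform as in Part (b).
\end{IEEEproof}

\section*{Appendix D -- Proofs of Theorems \ref{thm:perf} and \ref{thm:conv}}
Both theorems follow by combining Lemmas \ref{lem:replay} and \ref{lem:learn}.

\begin{IEEEproof}
Choose $C_0$ so large that, for all $k\ge1$ and $w\ge C_0k$, the bound in Lemma \ref{lem:learn}(a) or (b) applies and is at most $e^{-k}\le\epsilon$. For both plans $K=O(w)$, and hence $\theta=O(w)$.

(Theorem \ref{thm:perf}) Part (a) is Lemma \ref{lem:replay}(a), and \REM{} has no dropping step. Part (c) follows from Lemma \ref{lem:replay}(b) and (\ref{eq:gap}). For Part (b), the total time that all data spends in the network during $T$ slots is the sum of the backlogs over these slots, which is $O(wT)$. Let $\beta$ be the largest derivative of a utility. By Part (c), data is admitted at a total rate of at least $\phi(\pi)/(2\beta)$. So the time per unit of admitted data is $O(w)$.

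(Theorem \ref{thm:conv}) The steady state of Lemma \ref{lem:replay}(c) is $\epsilon$-optimal, because the gap is at most $\epsilon$. That lemma gives $T_\epsilon\le C_1w$, also with time counted from $t_0$. The constants in both lemmas are locally uniform. In the polyhedral case, Lemma \ref{lem:learn}(a) shows that the steady-state action fails to be a maximizer with probability at most $\epsilon$. Passing to the actual trajectory adds at most $\epsilon$.
\end{IEEEproof}

\section*{Appendix E -- Proof of Theorem \ref{thm:lower}}
We show that a near-optimal steady state needs a stock of energy that takes logarithmic time to collect.

\begin{IEEEproof}
Node $1$ sends to node $2$, which is the only destination. Let $R_{\max}=2$ and $P\in\{0,1\}$. The channel is good with probability $1/2$, and the rate is then $2P$. Otherwise the rate is $P$. Independently, one unit of energy is harvestable with probability $3/4$, and none otherwise. It is optimal to transmit in all good slots and in half of the bad ones, which gives rate $5/4$.

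Let $U(r)=r$, and write $\gamma=(v,-y)$ for the data and energy multipliers. Near $(v,y)=(1,1)$,
\[
g=2(1-v)^++\tfrac12(2v-y)+\tfrac12(v-y)^++\tfrac34y.
\]
The subdifferential at $(1,1)$ consists of the vectors $(1-2b_1+b_2/2,\ 1/4-b_2/2)$ with $b_1,b_2\in[0,1]$. It contains $0$ in its interior, at $(b_1,b_2)=(5/8,1/2)$. So (\ref{eq:poly}) holds.

Let $U(r)=\log(1+r)$. For $p$ near $\pi$, the set $S(p)$ consists of the basic actions that harvest everything, send at the full link rate, and have $P=1$ if the channel is good. So $\pi$ is regular, and the system is analytic at $\pi$ by Lemma \ref{lem:generic}(c).

For either utility, an $\epsilon$-optimal steady state has rate at least $5/4-3\epsilon$. Call a slot \emph{missed} if the channel is good and $P=0$. Since $\E P\le3/4$, the rate is at most
\[
\E P+\prob{\text{good},\,P=1}\le\tfrac54-\prob{\text{missed}}.
\]
So each slot is missed with probability at most $3\epsilon$.

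Put $j=\lfloor\frac1{10}\log_2(1/\epsilon)\rfloor\ge1$. With probability $8^{-j}$, independently of $E^\circ(0)$, the slots $0,\dots,j-1$ all have a good channel and no harvestable energy. If also $E^\circ(0)<j$, one of them is missed. Hence
\[
\prob{E^\circ(0)<j}\le3j\,8^j\epsilon\le32^j\epsilon\le\sqrt\epsilon.
\]
Under any policy, $E(t)\le t$. So for $t<j$, the total variation distance between $E(t)$ and $E^\circ(t)$ is at least $1-\sqrt\epsilon>\epsilon$.
\end{IEEEproof}

\section*{Appendix F -- Proof of Theorem \ref{thm:char}}
As in the converse results of \cite{np,hnp}, the point is that a fast policy yields good polynomial approximations. We use two classical inequalities.

The first is Bernstein's. A polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $\varrho^D$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$ \cite{trefethen}. The second is the interpolation inequality for H\"older norms. On a closed cube, and for $0<s<l$,
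\begin{equation}\label{eq:interp}
\|F\|_{C^s}\le C\|F\|_\infty^{1-s/l}\|F\|_{C^l}^{s/l},
\end{equation}
where $C$ does not depend on $F$ \cite{hormander}.

\begin{IEEEproof}
(Part (a) - \textbf{Approximation}) Use the first $M-1$ entries of $p$ as coordinates, and fix a closed cube $\mathcal{B}\subset\Pi$. Fix a pair $(n,c)$. For large $j$, let $\tau_j=T^*_{2^{-j}}(\Pi)$ and take a policy that attains it. Under this policy, put $F_j(p)=\E_pR_n^{(c)}(\tau_j)$. The policy is causal and does not depend on $p$, so
\begin{equation}\label{eq:polyform}
F_j(p)=\sum_{z_0,\dots,z_{\tau_j}}\varphi_j(z_0,\dots,z_{\tau_j})\prod_{t=0}^{\tau_j}p_{z_t},
\end{equation}
with $0\le\varphi_j\le R_{\max}$. This is a polynomial of degree at most $\tau_j+1$.

The feasible rate vectors form a convex set and $U$ is strongly concave. So the rate vector of an $\epsilon$-optimal steady state is within $C\sqrt\epsilon$ of $r^*(p)$, with $C$ independent of $p$. By Definition \ref{def:conv}, $F_j$ is then within $C2^{-j/2}$ of the $(n,c)$ entry of $r^*$ on $\Pi$. In particular,
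\begin{equation}\label{eq:diff}
\sup_{\mathcal{B}}|F_{j+1}-F_j|\le C2^{-j/2}.
\end{equation}

(Part (a) - \textbf{Logarithmic time}) If $\tau_j=O(j)$, then $F_{j+1}-F_j$ has degree at most $C'j$. Rescale $\mathcal{B}$ to $[-1,1]^{M-1}$ and apply Bernstein's inequality in each coordinate. On the product of the ellipses,
\[
|F_{j+1}-F_j|\le C2^{-j/2}\varrho^{(M-1)C'j}.
\]
This is summable when $\varrho$ is close enough to $1$. So $F_j$ converges uniformly on a complex neighborhood of $\mathcal{B}$, and its limit is analytic.

(Part (a) - \textbf{Polynomial time}) Suppose that $\tau_j=O(2^{\alpha j})$. Let $p\in\mathcal{B}$, and let $\zeta\in\mathbb{C}^M$ have entries that sum to zero. The inequality $|y|\le(|y|^2+p_m^2)/(2p_m)$ gives
\[
|p_m+\zeta_m|\le p_m+\mathrm{Re}\,\zeta_m+\frac{|\zeta_m|^2}{2p_m}.
\]
By (\ref{eq:polyform}), it follows that
\begin{align*}
|F_j(p+\zeta)|&\le R_{\max}\Big(\sum_m|p_m+\zeta_m|\Big)^{\tau_j+1}\\
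&\le R_{\max}\exp\big(C(\tau_j+1)\|\zeta\|^2\big).
\end{align*}
Cauchy's estimates on polydiscs of radius $(\tau_j+1)^{-1/2}$ then give $\|F_j\|_{C^l(\mathcal{B})}=O(2^{\alpha jl/2})$ for each fixed integer $l$. Combining this with (\ref{eq:interp}) and (\ref{eq:diff}),
\[
\|F_{j+1}-F_j\|_{C^s(\mathcal{B})}=O\big(2^{-j(1-s/l-\alpha s)/2}\big).
\]
If $\alpha s<1$, this is summable for large $l$. So $F_j$ converges in $C^s(\mathcal{B})$, and $r^*$ is $C^s$ on $\mathcal{B}$.

(Part (b)) By Lemma \ref{lem:generic}(b), $x^*$ is as smooth as $r^*$ near $\pi$. In the analytic case, the claim is Theorem \ref{thm:conv}. In the $C^s$ case, Lemma \ref{lem:learn}(c) gives a gap of at most $\epsilon$ on a neighborhood of $\pi$ with $w=O(\epsilon^{-1/s})$. Lemma \ref{lem:replay}(c) then gives $T_\epsilon=O(\epsilon^{-1/s})$ on that neighborhood.
\end{IEEEproof}

\end{document}
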